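# Isotropic variograms that are valid on n points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The validity condition for a semivariogram is sometimes stated only for sets of at most $n$ locations, whereas valid estimators are built from a spectral representation that requires it for every $n$. We measure the gap between the two requirements on a fixed interval of positive lags. In dimension $d\ge2$, a measurable isotropic function that satisfies the condition for all sets of $n$ points of $\mathbb R^d$, and is at most one at the largest lag of the interval, lies within $L^2$-distance $O(n^{-d/(d+1)})$ of a Shapiro–Botha semivariogram. This rate is optimal up to a power of $\log n$. For the uniform distance we obtain the upper bound $O(n^{-(d-1)/(d+1)})$, while on the line the uniform distance need not tend to zero. As an application, we compare the least-squares corrections of a kernel estimator under the two requirements.

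*MSC:* primary 62M30; secondary 42A82, 62G05

*Keywords:* Conditionally negative definite; Finite order; Isotropy; Kernel; Spectral representation; Variogram

## 1. Introduction

Let $\{Z(x): x\in\mathbb R^d\}$ be an intrinsic and isotropic random process, so that $\mathrm{Var}[Z(x)-Z(y)]=2\gamma(|x-y|)$. A function proposed as a model for $\gamma$ must give a nonnegative variance to every contrast. If at most $n$ locations are involved, this means that

$$\sum_{i=1}^m\sum_{j=1}^m u_iu_j\,\gamma(|x_i-x_j|)\le0\qquad(m\le n)\tag{1}$$

for all $x_i\in\mathbb R^d$ and all real $u_i$ with $\sum u_i=0$. This is enough to exclude negative kriging variances when $n-1$ data are used, wherever they are placed.

García-Soidán et al. (2004) state the requirement in the form (1), with $n$ the sample size. Their kernel estimator need not satisfy it, so they correct it by the method of Shapiro and Botha (1991). That method rests on the spectral representation of $\gamma$, which corresponds to imposing (1) for every $n$. It is then natural to ask how much is lost in this step: how far from a true semivariogram can a function satisfying (1) be? Equivalently, how many points are needed to expose a model that is invalid by a given amount?

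The functions that satisfy (1) for all $n$ are well understood; see Schoenberg (1938) and Gneiting et al. (2001). Golinskii et al. (2015) study the negative eigenvalues of matrices generated by radial functions. The closest quantitative results that we know concern general matrices. Blekherman et al. (2020) bound the Frobenius distance from the semidefinite cone of a matrix whose principal submatrices of a given order are semidefinite. Their bounds involve the size of the whole matrix, which is infinite here. Bakshi et al. (2020) show that a bounded matrix at root-mean-square distance $\varepsilon$ from the cone can be exposed by random principal submatrices of order $\varepsilon^{-4}$, up to logarithms. Neither result uses the geometry of the locations, and we have not found the question treated for isotropic functions.

We will prove that, for $d\ge2$ and the $L^2$-distance on a fixed interval of positive lags, the number of points needed in the worst case is $\varepsilon^{-(d+1)/d}$, up to logarithms. In the plane it is $\varepsilon^{-3/2}$. The exponent comes from configurations filling a tube of length $1$ and width $T^{-1/2}$, which detect oscillations of frequency $T$ with about $T^{(d+1)/2}$ points. We will also see that isotropy in dimension $d\ge2$ gives uniform approximation, which fails on the line.

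Several of the tools are borrowed. The tubes come from the angular decomposition of Fefferman (1973) and Seeger et al. (1991), and the factorization of radial functions follows Rudin (1970). Random sparsification and restricted isometries already appear in Blekherman et al. (2020). Our lower bound uses a variant of the turning bands of Matheron (1973). The example on the line adapts the use of graphs of large girth in metric embedding theory; see Charikar et al. (2010).

Section 2 fixes the notation. The $L^2$ bounds are stated in Section 3, the uniform bounds in Section 3.1 and the application to kernel estimation in Section 3.2. All proofs are given in Section 4.

## 2. Notation and technical details

Fix $0<a<1$ and the interval of lags $R=[a,1]$; any compact interval of positive lags reduces to this one by scaling. For functions of the lag, $\|\cdot\|_p$ is the norm of $L^p(R)$ and $\|\cdot\|_\infty$ is the supremum over $R$. The symbols $C$, $\lesssim$ and $\gtrsim$ involve constants that depend only on $d$ and $a$. We write $\beta=(d-1)/2$.

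Two hypotheses will be used.

(S1) $\gamma:[0,\infty)\to\mathbb R$ is Borel measurable, $\gamma(0)=0$, and (1) holds for a given $n\ge3$.

(S2) $d\ge2$.

Let $\mathcal V_n$ be the convex cone of functions satisfying S1. Let $g_d(|\omega|)$ be the characteristic function of the uniform law on the unit sphere, that is, $g_d(z)=\Gamma(d/2)(2/z)^{(d-2)/2}J_{(d-2)/2}(z)$. The class $\mathcal V$ of valid semivariograms consists of the functions that vanish at $0$ and satisfy

$$\gamma(s)=\tau+\alpha s^2+\int_{(0,\infty)}(1-g_d(st))\,dF(t),\qquad s>0,\tag{2}$$

where $\tau,\alpha\ge0$ and $F$ is a positive measure with $\int\min(1,t^2)\,dF<\infty$. The Shapiro–Botha class $\mathcal S$ consists of the finite sums $\sum_j y_j(1-g_d(st_j))$ with $y_j\ge0$. Thus $\mathcal S\subset\mathcal V\subset\mathcal V_n$.

The Hankel expansion gives, for $z\ge a/2$ and each fixed $l$,

$$g_d(z)=\mathrm{Re}\,[e^{iz}h(z)],\qquad |h^{(l)}(z)|\lesssim z^{-\beta-l}.\tag{3}$$

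In particular, $|g_d^{(l)}(z)|\lesssim(1+z)^{-\beta}$ for $z\ge0$. Also $\int_R(1-g_d(st))\,ds\gtrsim\min(1,t^2)$, so that in (2)

$$\alpha+\int\min(1,t^2)\,dF(t)\lesssim\|\gamma\|_1.\tag{4}$$

We will use two classical facts on entire functions that have exponential type at most $1$ and are bounded on $\mathbb R$ (Boas, 1954).

(F1) If such a function is nonnegative on $\mathbb R$, it equals $|P|^2$ there, for another such function $P$ (Akhiezer's theorem).

(F2) Such a function $P$ satisfies $|P(z)|\le e^{|\mathrm{Im}\,z|}\sup_{\mathbb R}|P|$. Moreover $P=P*k_*$ on $\mathbb R$ for a fixed Schwartz function $k_*$, so that for each fixed $l$

$$|P^{(l)}(t)|^2\lesssim\int|P(t')|^2(1+(t-t')^2)^{-d}\,dt'.$$

Finally, let $\|M\|_{(k)}$ be the largest operator norm of a principal submatrix of $M$ of order at most $k$. The following is Lemma 3.5 of Rudelson and Vershynin (2006).

(F3) If $z_1,\dots,z_N\in\mathbb C^N$ have entries of modulus at most $1$, the $\varepsilon_i$ are independent symmetric signs and $2\le k\le N$, then

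$$E\Big\|\sum\varepsilon_iz_iz_i^*\Big\|_{(k)}\lesssim\sqrt k\,(\log k)(\log N)\,\Big\|\sum z_iz_i^*\Big\|_{(k)}^{1/2}.$$

## 3. Main results

The first result requires no smoothness, and $\gamma$ may be unbounded or have a nugget effect.

**Theorem 3.1.** *Assume S1 and S2. Then*

$$\inf_{\gamma^*\in\mathcal S}\|\gamma-\gamma^*\|_2\le C\,\gamma(1)\,n^{-d/(d+1)}.$$

The exponent cannot be improved, even for smooth functions, a weaker norm and the larger class $\mathcal V$.

**Theorem 3.2.** *Let $d\ge1$. For every large $n$ there is $\gamma\in\mathcal V_n$, infinitely differentiable on $(0,\infty)$, with a nugget effect and with $0\le\gamma\le1$, such that*

$$\inf_{\gamma^*\in\mathcal V}\|\gamma-\gamma^*\|_1\gtrsim n^{-d/(d+1)}(\log n)^{-8d}.$$

These theorems are proved in Sections 4.1 and 4.2.

**Remark 3.3.** Let $d\ge2$, and let $\gamma$ be a measurable function with $\gamma(0)=0$ and $\gamma(1)=1$, at $L^2$-distance at least $\varepsilon\in(0,1)$ from $\mathcal V$. By Theorem 3.1, some contrast of $O(\varepsilon^{-(d+1)/d})$ values has a negative variance under $\gamma$. By Theorem 3.2, no smaller power of $1/\varepsilon$ suffices.

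### 3.1. Uniform approximation

An $L^2$ bound allows large errors at a few lags. In dimension two or more they do not occur.

**Theorem 3.4.** *Assume S1 and S2. Then*

$$\inf_{\gamma^*\in\mathcal S}\|\gamma-\gamma^*\|_\infty\le C\,\gamma(1)\,n^{-(d-1)/(d+1)}.$$

The exponent vanishes for $d=1$, and in that case there is no convergence.

**Theorem 3.5.** *Let $d=1$. For every $n\ge3$ there is a continuous $\gamma\in\mathcal V_n$, with $0\le\gamma\le1$, such that $\|\gamma-\gamma^*\|_\infty\ge1/10$ for all $\gamma^*\in\mathcal V$.*

The proofs are in Sections 4.3 and 4.4.

**Remark 3.6.** Applying the function of Theorem 3.5 to one coordinate shows that uniform approximation fails in every dimension if isotropy is dropped. Under isotropy and for $d\ge2$, the best uniform exponent lies between $(d-1)/(d+1)$ and $d/(d+1)$, by Theorems 3.4 and 3.2. We have not determined it.

### 3.2. Correction of a kernel estimator

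Let $\tilde\gamma\in L^2(R)$ be a pilot estimator, for instance the Nadaraya–Watson estimator of García-Soidán et al. (2004). Let $\Pi_n$ and $\Pi$ be the projections onto the closures of $\mathcal V_n$ and $\mathcal S$ in $L^2(R)$. Then $\Pi_n\tilde\gamma$ is the smallest correction needed for (1), and $\Pi\tilde\gamma$ is the Shapiro–Botha fit with free nodes.

**Corollary 3.7.** *Assume S2, let $n\ge3$, and let $\gamma\in\mathcal V$ be the true semivariogram. Then*

$$\|\Pi_n\tilde\gamma-\Pi\tilde\gamma\|_2^2\le C\,n^{-d/(d+1)}\,\|\tilde\gamma\|_2\,\|\tilde\gamma-\gamma\|_2 .$$

*In particular, if $\|\tilde\gamma-\gamma\|_2=O_P(n^{-2/5})$, the two corrections differ by $o_P(n^{-1/2})$ in $L^2(R)$.*

The order $n^{-2/5}$ is the one associated with the bandwidths of García-Soidán et al. (2004). At that accuracy, replacing (1) by the spectral representation has a negligible effect. See Section 4.5 for the proof.

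## 4. Proofs

### 4.1. Proof of Theorem 3.1

By homogeneity we may assume $\gamma(1)\le1$. We identify radial functions on $\mathbb R^d$ with their profiles. For complex measures $u,v$ on $\mathbb R^d$, put

$$N(u)=\int(1+|x|)^2\,d|u|(x),\qquad Q(u,v)=-\iint\gamma(|x-y|)\,du(x)\,d\bar v(y),$$

and $Q(u)=Q(u,u)$.

**Lemma 4.1.** *One has $0\le\gamma(s)\le(2+s)^2$. If $u(\mathbb R^d)=0$ and $N(u)<\infty$, then*

$$Q(u)\ge-CN(u)^2/n.\tag{5}$$

*Proof.* Condition (1) for $m\le3$ shows that $\sqrt{\gamma(|x-y|)}$ is a pseudometric. Since $d\ge2$, two points at distance $s$ can be joined by $\max(2,\lceil s\rceil)$ steps of length one. This gives the first claim.

By (1), the kernel $\Gamma(x,y)=\gamma(|x|)+\gamma(|y|)-\gamma(|x-y|)$ is positive semidefinite on any $n-1$ points. Let $U$ be the total variation of $u\neq0$ and let $\phi=du/d|u|$. Draw $X_1,\dots,X_{n-1}$ independently from $|u|/U$. Then

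$$0\le E\sum_{i,j}\phi(X_i)\overline{\phi(X_j)}\,\Gamma(X_i,X_j)=\frac{2(n-1)}U\int\gamma\,d|u|+\frac{(n-1)(n-2)}{U^2}\,Q(u),$$

and (5) follows. ∎

If $p(|\omega|)$ is the Fourier transform of a radial measure $\kappa$ with $N(\kappa)<\infty$, define the linear functional $\Lambda(p)=-\int\gamma\,d\kappa$. Since $\gamma$ is radial, $Q(u)=\Lambda(p)$ when $p(t)$ is the mean of $|\hat u|^2$ over the sphere of radius $t$.

Fix a smooth nondecreasing function $\vartheta$, equal to $0$ on $(-\infty,1]$ and to $\pi/2$ on $[2,\infty)$. Put $\chi_T(t)=\sin\vartheta(2t/T)\cos\vartheta(t/T)$, which is supported in $[T/2,2T]$. For $0<w\le1$, let $D_w$ be the measure with Fourier transform $\sin\vartheta(w|\omega|)$. Thus $D_w=\delta_0-k_w$, where $k_w=w^{-d}k(\cdot/w)$ and $k$ is a real radial Schwartz function of integral one. Set

$$\gamma_w=\gamma*D_w*D_w .$$

Then $|\gamma_w(x)|\lesssim(1+|x|)^2$, and for real measures $u,v$ with compact support

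$$Q(D_w*u,D_w*v)=-\iint\gamma_w(x-y)\,du(x)\,dv(y).\tag{6}$$

Call a real measure $\mu$ on $R$ *admissible* if its total variation is at most one and

$$\psi(t)=\int(1-g_d(st))\,d\mu(s)\ge0\quad\text{for all }t.$$

By the Hahn–Banach theorem, it suffices to prove that $\int\gamma\,d\mu\ge-Cn^{-d/(d+1)}$ for every admissible $\mu$ having a density of $L^2$-norm at most one.

For any admissible $\mu$, write $\psi=c-\nu$, where $\nu(t)=\int g_d(st)\,d\mu(s)$ and $c=\mu(R)=\lim_{t\to\infty}\psi(t)\in[0,1]$. The function $\nu(|\omega|)$ is the Fourier transform of the measure obtained by spreading $\mu$ uniformly over spheres. Hence $\Lambda(\psi)=\int\gamma\,d\mu$.

Choose $w\in[n^{-4}/2,n^{-4}]$ with $1/w$ a power of two, and let $T$ run over $2,4,\dots,1/w$. From the identity $1=\cos^2\vartheta(t)+\sum_T\chi_T^2(t)+\sin^2\vartheta(wt)$ we get

$$\int(\gamma-\gamma_w)\,d\mu=cQ(D_w)+\Lambda(\psi\cos^2\vartheta)+\sum_T\Lambda(\psi\chi_T^2).\tag{7}$$

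By (5), $cQ(D_w)\ge-C/n$. The other terms are treated next.

#### 4.1.1. Order of $\gamma_w$

**Lemma 4.2.** *If $n^{-4}/2\le w\le n^{-4}$, then $\|\gamma_w\|_2\lesssim(\log n)/n$.*

*Proof.* We will check that

$$\|\gamma_w-\gamma_{w^{5/4}}\|_\infty\lesssim1/n\quad\text{for }w\le n^{-4},\tag{8}$$

$$\|\gamma_w\|_2\lesssim1/n\quad\text{for }w\le e^{-n^3}.\tag{9}$$

The lemma follows by applying (8) $O(\log n)$ times and then (9).

*Proof of (8).* Put $w'=w^{5/4}$, $\sigma=w^{3/4}$, $A=k_{w'}-k_w$ and $B=D_w+D_{w'}$. Then $p=\gamma_w-\gamma_{w'}=\gamma*A*B$. Since $A$ is smooth at scale $w'$, one has $|\nabla p|\lesssim1/w'$ on the ball of radius $2$.

Let $\phi$ be the law of $\sigma\xi e_2$, where $\xi$ has a fixed smooth even density supported in $[-1/2,1/2]$. Then $\phi*\phi$ is carried by the second axis, where it has a density $b$ supported in $[-\sigma,\sigma]$ with $\sup b+\int|b'|\lesssim1/\sigma$. For $s\in R$, take $u=A*\phi$ and $v=B*\phi*\delta_{se_1}$. Then

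$$Q(u,v)=-\int p\big(\sqrt{s^2+y^2}\big)\,b(y)\,dy=-p(s)+O(\sigma^2/w').$$

To bound $Q(u)$ and $Q(v)$, let $I(x)=\int\gamma(|x+ye_2|)\,b(y)\,dy$. We claim that

$$|I(x)-I(0)|\lesssim\sigma^{-1}|x|(1+|x|)^2.$$

For $|x|\ge\sigma$ this follows from Lemma 4.1. For $|x|<\sigma$, removing the second coordinate of $x$ changes $I$ by $O(|x|\int|b'|)$. Let $z$ be the length of the remaining vector, and substitute $y=y(\rho)=\sqrt{\rho^2-z^2}$ for $y>0$. One has

$$\rho-z\le y(\rho)\le\rho,\qquad y'(\rho)\ge1,\qquad\int_z^\infty(y'(\rho)-1)\,d\rho=z.$$

Therefore $b(y(\rho))y'(\rho)1_{\{\rho>z\}}$ and $b(\rho)$ differ in $L^1(0,\infty)$ by $O(z/\sigma)$, which proves the claim.

Now $A*A$ has total mass zero and $\int|x|(1+|x|)^2\,d|A*A|\lesssim w$. Hence $|Q(u)|=|\int I\,d(A*A)|\lesssim w/\sigma$, and the same holds for $Q(v)$. Applying (5) to $u\pm v$ gives $2|Q(u,v)|\le Q(u)+Q(v)+C/n$. Since $w/\sigma=\sigma^2/w'=w^{1/4}\le1/n$, we obtain (8).

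*Proof of (9).* Let $B_2$ be the ball of radius $2$ about the origin. For measurable $0\le\phi\le1$ supported in $B_2$,

$$\Big|\iint\gamma_w(x-y)\phi(x)\phi(y)\,dx\,dy\Big|\lesssim w^{1/2}.\tag{10}$$

Indeed, replacing $\gamma$ by $\gamma1_{[0,5]}$ changes $\gamma_w$ by $O(w)$ on $\{|x|\le4\}$. The truncated function has Fourier transform $O((1+|\omega|)^{-\beta})$, with $\beta\ge1/2$, and $\hat D_w$ vanishes for $|\omega|\le1/w$. Plancherel's identity gives (10).

Let $\eta=\pm1$ and $\lambda>0$, and suppose that $G=\{x:|x|\in R,\ \eta\gamma_w(x)>\lambda\}$ has volume at least $n^{-2}$. Draw $X_1,\dots,X_n,Y_1,\dots,Y_n$ independently and uniformly from $B_2$. Let $\mathcal A$ be the event that $X_i-Y_j\in G$ for all $i,j$. As in the counting argument of Kővári et al. (1954), two applications of Jensen's inequality give

$$P(\mathcal A)\ge P(X_1-Y_1\in G)^{n^2}\ge e^{-Cn^2\log n}.$$

Apply (5) and (6) to $D_w*(\sum\delta_{X_i}+\eta\sum\delta_{Y_j})$, for which $N\lesssim n$. On $\mathcal A$ we obtain

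$$2n^2\lambda\le Cn-\sum_{i\ne j}\big[\gamma_w(X_i-X_j)+\gamma_w(Y_i-Y_j)\big].$$

Given all the variables other than $X_i$ and $X_j$, the indicator of $\mathcal A$ has the form $\phi(X_i)\phi(X_j)$. The same is true of $Y_i$ and $Y_j$. Multiplying by $1_{\mathcal A}$, taking expectations and using (10), we find that

$$\lambda\lesssim1/n+w^{1/2}/P(\mathcal A)\lesssim1/n .$$

Thus $|\gamma_w(x)|\lesssim1/n$ on $\{|x|\in R\}$, outside a set of volume at most $2n^{-2}$. As $\gamma_w$ is bounded there and $a>0$, (9) follows. ∎

#### 4.1.2. Order of $\Lambda(\psi\cos^2\vartheta)$

The function $\psi$ is even and entire of exponential type at most $1$, with $0\le\psi\le2$ on $\mathbb R$ and $\psi(0)=0$. Write $\psi=|P|^2$ by F1, and let $P_e$ and $P_o$ be the even and odd parts of $P$. Then $\psi=|P_e|^2+|P_o|^2$ on $\mathbb R$. Define $u_0$ and $u_1$ by

$$\hat u_0(\omega)=P_e(|\omega|)\cos\vartheta(|\omega|),\qquad\hat u_1(\omega)=\sqrt d\,\omega_1\frac{P_o(|\omega|)}{|\omega|}\cos\vartheta(|\omega|).$$

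Both $P_e(t)$ and $P_o(t)/t$ are entire functions of $t^2$, uniformly bounded on compact sets by F2. So $\hat u_0$ and $\hat u_1$ are smooth, with fixed compact support and uniformly bounded derivatives, and they vanish at the origin. By (5),

$$\Lambda(\psi\cos^2\vartheta)=Q(u_0)+Q(u_1)\ge-C/n.\tag{11}$$

#### 4.1.3. Order of $\Lambda(\psi\chi_T^2)$

If $p$ is supported in $[T/2,2T]$ and $|p^{(l)}|\lesssim T^{-l}$ for $l\le d+3$, then $p(|\omega|)$ is the Fourier transform of a function with $N\lesssim1$. Hence $|\Lambda(p)|\lesssim1$. Applying also (5) to the function with Fourier transform $\chi_T(|\omega|)$, we have

$$-C/n\le\Lambda(\chi_T^2)\le C.\tag{12}$$

The tubes enter through the next lemma.

**Lemma 4.3.** *Let $T\ge2$ and suppose that $H(t)=\int e^{ist}\,d\kappa(s)$ on $[T/2,2T]$, with $M=\int(1+|s|)^{d+5}\,d|\kappa|(s)<\infty$. Then*

$$\Lambda(|H|^2\chi_T^2)\ge-CT^\beta M^2/n .$$

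*Proof.* Write $\omega=(\omega_1,\omega')$. Fix a nonzero smooth real function $\eta$ supported in the unit ball of $\mathbb R^{d-1}$. Put $\eta_T(\omega)=c_T\,\eta(\sqrt T\omega'/\omega_1)$ for $\omega_1>0$, and $\eta_T=0$ otherwise. The constant $c_T>0$ is chosen so that $\eta_T^2$ has mean one on spheres, which gives $c_T\lesssim T^{\beta/2}$.

Define $u_s$ by $\hat u_s(\omega)=e^{is|\omega|}\chi_T(|\omega|)\eta_T(\omega)$. In the variables $\omega=(T\xi_1,\sqrt T\xi')$, this function is supported in the fixed set $1/4\le\xi_1\le2$, $|\xi'|\le2$, and

$$|\omega|-\omega_1=\frac{|\xi'|^2}{\xi_1+\sqrt{\xi_1^2+|\xi'|^2/T}} .$$

Therefore $\hat u_s=c_Te^{is\omega_1}b_s(\xi)$, where the derivatives of $b_s$ up to order $d+3$ are $O((1+|s|)^{d+3})$, uniformly in $T$. Integration by parts gives

$$|u_s(x)|\lesssim c_T\,T^{1+\beta}(1+|s|)^{d+3}\big(1+T|x_1+s|+\sqrt T|x'|\big)^{-d-3},$$

so that $N(u_s)\lesssim T^{\beta/2}(1+|s|)^{d+5}$. The function $u=\int u_s\,d\kappa(s)$ has integral zero and satisfies $Q(u)=\Lambda(|H|^2\chi_T^2)$. Now apply (5). ∎

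Let $I_T=[T/4,4T]$. If $H=\alpha+G$, with $\alpha$ constant and $G$ smooth on $I_T$, a smooth cutoff and the Cauchy–Schwarz inequality show that Lemma 4.3 applies with

$$M^2\lesssim|\alpha|^2+\sum_{l\le d+6}\int_{I_T}|G^{(l)}|^2\,dt.\tag{13}$$

Define the envelope $q\ge0$ by

$$q(t)^2=\int\nu(t')^2(1+(t-t')^2)^{-d}\,dt'.$$

For $l\le d+6$ one has $|(q^2)^{(l)}|\lesssim q^2$ and, by F2, $|\nu^{(l)}|\lesssim q$. Since $|\nu(t)|\lesssim(1+|t|)^{-\beta}$, also $q(t)\lesssim(1+|t|)^{-\beta}$.

**Lemma 4.4.** *For every admissible $\mu$ and $0<m\le T^{-\beta}$,*

$$\Lambda(\psi\chi_T^2)\ge-C\Big(m+\frac1n+\frac{T^\beta}n\int_{I_T}\min(q,q^2/m)\,dt\Big).$$

*Proof.* Choose constants $A,A_1\ge1$ such that $|\nu|\le Aq/4$ everywhere and $Aq<A_1T^{-\beta}$ on $I_T$. Put

$$c'=\min(c+m,\,A_1T^{-\beta})\ge m,\qquad\Theta=\vartheta(A^2q^2/c'^2).$$

The derivatives of $\Theta$ up to order $d+6$ are $O(1)$, because they vanish unless $1\le A^2q^2/c'^2\le2$. On the support of $\cos\Theta$ one has $|\nu|\le c'/2$. Hence

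$$G_1=\sqrt{c'-\nu}\,\cos\Theta-\sqrt{c'}$$

is smooth, the product being taken as zero off that support.

If $c'<c+m$, then $\Theta=0$ on $I_T$ and we set $G_2=0$. Otherwise $c'-\nu=\psi+m=|P|^2$ by F1, and we set $G_2=P\sin\Theta$. In that case $|P^{(l)}|^2\lesssim c'+q$ by F2. In both cases,

$$c'-\nu=(\sqrt{c'}+G_1)^2+|G_2|^2\quad\text{on }I_T.$$

Let $l\le d+6$. Where $Aq<c'$, we have $\Theta=0$, $G_2=0$ and $|G_1^{(l)}|^2\lesssim q^2/c'$. Where $Aq\ge c'$, we have $|G_i^{(l)}|^2\lesssim c'+q\lesssim q$. Thus, throughout $I_T$,

$$|G_i^{(l)}|^2\lesssim\min(q,q^2/c')\le\min(q,q^2/m),\qquad i=1,2.$$

Finally, write

$$\psi\chi_T^2=(\sqrt{c'}+G_1)^2\chi_T^2+|G_2|^2\chi_T^2+(c+m-c')\chi_T^2-m\chi_T^2 .$$

Apply Lemma 4.3 and (13) to the first two terms, noting that $T^\beta c'\lesssim1$, and apply (12) to the last two. ∎

Suppose now that $\mu$ has a density of $L^2$-norm at most one. Since $a>0$, Plancherel's identity in $\mathbb R^d$ gives $\int\nu^2(1+|t|)^{d-1}dt\lesssim1$, and the same bound follows for $q$. Hence

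$$\int_{I_T}q^2\,dt\lesssim T^{-2\beta},\qquad\int_{I_T}q\,dt\lesssim T^{1/2-\beta}.$$

Let $T_0=n^{2/(d+1)}$. In Lemma 4.4, take $m=1/n$ if $T\le T_0$, and $m=\min\{(nT^\beta)^{-1/2},T^{-\beta}\}$ if $T>T_0$. This yields

$$\Lambda(\psi\chi_T^2)\ge-C\begin{cases}T^{1/2}/n,&T\le T_0,\\ (nT^\beta)^{-1/2}+1/n,&T>T_0.\end{cases}$$

There are $O(\log n)$ dyadic values of $T$, and $T_0^{1/2}/n=(nT_0^\beta)^{-1/2}=n^{-d/(d+1)}$. Summing the two geometric series and using (7), (11) and Lemma 4.2, we conclude that

$$\int\gamma\,d\mu\ge-C\big(n^{-d/(d+1)}+(\log n)/n\big).$$

This proves Theorem 3.1. ∎

### 4.2. Proof of Theorem 3.2

Let $T$ be a large integer, $L=\log T$, $r=\lfloor T/L^8\rfloor$ and $S=\mathbb Z\cap[aT+1,T-1]$. Given signs $\varepsilon_s$, $s\in S$, put $A(j)=LT^{-1/2}\varepsilon_{|j|}$ if $|j|\in S$, and $A(j)=0$ for all other integers $j$.

Fix a smooth function $\zeta$ supported in $(-1/2,1/2)$, equal to one on $[-1/4,1/4]$, and with $\int z^l\zeta(z)\,dz=0$ for $0\le l\le d+1$. Define

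$$c_s(t)=\int g_d(t\rho)\,\zeta(\rho-s)\,d\rho .$$

#### 4.2.1. Choice of the signs

**Lemma 4.5.** *For large $T$, the signs can be chosen so that every finitely supported real sequence $V$ satisfies*

$$\sum_jV_j^2+\sum_{j,l}A(j-l)V_jV_l\ge-\frac1r\sum_{|j-l|>r}|V_j||V_l|,\tag{14}$$

*and so that, for all $t>0$,*

$$\Big|\sum_{s\in S}\varepsilon_sc_s(t)\Big|\lesssim L^{1/2}T^{1/2-\beta}\min(1,t^2).\tag{15}$$

*Proof.* Take independent symmetric signs. We show that each property holds with probability at least $3/4$.

Let $N=4T+1$, $z_k=(e^{2\pi ikj/N})_{j=1}^N$ and

$$M=\sqrt{2/N}\,\mathrm{Re}\sum_{k=1}^N\xi_kz_kz_k^*,$$

where the $\xi_k$ are independent standard normal variables. This is a symmetric circulant matrix. Its entries at cyclic distances $0,\dots,2T$ are independent centred normal variables, of variance one at the positive distances.

We have $\sum z_kz_k^*=N\,\mathrm{Id}$ and $E\max|\xi_k|\lesssim L^{1/2}$. The contraction principle and F3 then give $E\|M\|_{(2r)}\lesssim\sqrt rL^{5/2}$. Condition on the signs of the entries at distances in $S$ and apply Jensen's inequality. It follows that the matrix $\mathbf A=(A(j-l))_{1\le j,l\le2T}$ satisfies

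$$E\|\mathbf A\|_{(2r)}\lesssim LT^{-1/2}\sqrt r\,L^{5/2}\le L^{-1/2}.$$

Hence $\|\mathbf A\|_{(2r)}\le1/24$ with probability at least $3/4$. Assume this bound.

Split $\mathbb Z$ into blocks of $T$ consecutive integers, and let $V^{(i)}$ be the restriction of $V$ to the $i$th block. Group its entries $r$ at a time, by decreasing modulus. The $\ell^2$-norms of the groups add up to at most $\|V^{(i)}\|_{\ell^2}+r^{-1/2}\|V^{(i)}\|_{\ell^1}$. Since $A$ links only equal or adjacent blocks,

$$\Big|\sum_{j,l}A(j-l)V_jV_l\Big|\le\frac14\big(\|V\|_{\ell^2}^2+r^{-1}\|V\|_{\ell^1}^2\big).$$

Together with $\|V\|_{\ell^1}^2\le3r\|V\|_{\ell^2}^2+\sum_{|j-l|>r}|V_j||V_l|$, this gives (14).

For (15), we first note that

$$|c_s(t)|\lesssim T^{-\beta}\min(t^3,t^{-1}).$$

For $t\le1$, Taylor's formula and the vanishing moments of $\zeta$ give the bound $t^{d+2}(tT)^{-\beta}\le t^3T^{-\beta}$. For $t\ge1$, use (3) and integrate by parts once.

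Summing absolute values now proves (15) for $t\le1/T$ and for $t\ge T$. On $[1/T,T]$, the sum in (15) has derivative $O(T^2)$, so it is enough to consider a grid of mesh $T^{-d-4}$. Hoeffding's inequality and a union bound over the grid finish the proof. ∎

#### 4.2.2. Validity on $n$ points

Let $\phi_1$ on $\mathbb R$ and $\phi_2$ on $\mathbb R^{d-1}$ be smooth nonnegative radial functions of $L^2$-norm one, supported in the balls of radii $1/16$ and $1/2$. Put $K=\phi_1*\phi_1$, $\Phi=\phi_2*\phi_2$ and $W=\sqrt{aT}/2$. Both $K$ and $\Phi$ take values in $[0,1]$ and equal one at the origin.

For a unit vector $\theta$, let $x^\perp=x-(x\cdot\theta)\theta$. For an even function $\kappa$ on $\mathbb R$, define the radial function

$$\mathcal T\kappa(x)=E\big[\kappa(x\cdot\theta)\,\Phi(x^\perp/W)\big],$$

where $\theta$ is uniform on the sphere. For $d=1$, the transversal factors are omitted. Set

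$$f_0=\mathcal TK,\qquad f_1=\mathcal T\Big(\sum_jA(j)K(\cdot-j)\Big),\qquad f=f_0+f_1 .$$

The integer translates of $K$ have disjoint supports. So $f$ is smooth, $|f|\le1$ and $f(0)=1$.

Given points $x_1,\dots,x_n$ and real weights $u_i$, define, for $y\in\theta^\perp$ and $z\in[0,1]$,

$$V_j=\sum_iu_i\,\phi_1(z+j-x_i\cdot\theta)\,\phi_2(y-x_i^\perp/W).$$

Expanding the products and integrating, we have

$$\sum_{i,i'}u_iu_{i'}f(x_i-x_{i'})=E\int_{\theta^\perp}\int_0^1\Big[\sum_jV_j^2+\sum_{j,l}A(j-l)V_jV_l\Big]dz\,dy .$$

By (14) and the same computation with weights $|u_i|$, this is at least

$$-\frac1r\sum_{i,i'}|u_i||u_{i'}|\;\mathcal T\Big(\sum_{|j|>r}K(\cdot-j)\Big)(x_i-x_{i'}).$$

For every $x$, the last function is at most

$$P\big(|x\cdot\theta|\ge r,\ |x^\perp|\le W\big)\lesssim(W/r)^{d-1}.$$

Consequently,

$$\sum_{i,i'}u_iu_{i'}f(x_i-x_{i'})\ge-C\,n\,T^\beta r^{-d}\sum_iu_i^2.\tag{16}$$

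Take $T=\lceil C_1(n\log^{8d}n)^{2/(d+1)}\rceil$, with $C_1$ so large that $CnT^\beta r^{-d}\le1$ for large $n$. Define $\gamma(0)=0$ and $\gamma(s)=2-f(Ts)$ for $s>0$. For distinct points and weights with $\sum u_i=0$,

$$-\sum_{i,i'}u_iu_{i'}\gamma(|x_i-x_{i'}|)=\sum_iu_i^2+\sum_{i,i'}u_iu_{i'}f(Tx_i-Tx_{i'})\ge0$$

by (16). Thus $\gamma\in\mathcal V_n$, and $1\le\gamma\le3$ on $(0,\infty)$.

#### 4.2.3. Distance from $\mathcal V$

We have $f_1=LT^{-1/2}\sum_{s\in S}\varepsilon_sb_s$, where $b_s=\mathcal T(K(\cdot-s)+K(\cdot+s))\ge0$. The integrand defining $b_s(x)$ vanishes unless

$$\big||x\cdot\theta|-s\big|\le1/8\quad\text{and}\quad0\le|x|-|x\cdot\theta|\le W^2/(2aT)=1/8.$$

So the profile of $b_s$ is supported in $[s-1/4,s+1/4]$. For a small constant $c_0$, the integrand is at least $1/4$ when $||x|-s|\le c_0$ and the angle between $\theta$ and $x$ is at most $c_0T^{-1/2}$. Hence $\int b_s(\rho)\,d\rho\gtrsim T^{-\beta}$.

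The function $\mu(\rho)=\sum_s\varepsilon_s\zeta(\rho-s)$ is bounded, is supported in $[aT,T]$, and equals $\varepsilon_s$ on the support of $b_s$. Therefore

$$\int f_1(\rho)\mu(\rho)\,d\rho\gtrsim L\,T^{1/2-\beta}.\tag{17}$$

On the other hand, $\mu$ annihilates polynomials of degree at most two. For $\gamma^*\in\mathcal V$ with spectral measure $F$, relations (2), (15) and (4) give

$$\Big|\int\gamma^*(\rho/T)\mu(\rho)\,d\rho\Big|=\Big|\int\sum_s\varepsilon_sc_s(t/T)\,dF(t)\Big|\lesssim L^{1/2}T^{1/2-\beta}\|\gamma^*\|_1.\tag{18}$$

The function $f_0$ is continuous, radial and positive definite. By Schoenberg's theorem, $2-f_0(Ts)$ has the form (2), so (18) applies to it as well.

Suppose that $\gamma^*\in\mathcal V$ and $\|\gamma-\gamma^*\|_1\le1$, so that $\|\gamma^*\|_1\le4$. By (17) and (18), for large $T$,

$$T\|\gamma-\gamma^*\|_1\gtrsim\Big|\int(\gamma-\gamma^*)(\rho/T)\,\mu(\rho)\,d\rho\Big|\gtrsim L\,T^{1/2-\beta}.$$

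Thus every $\gamma^*\in\mathcal V$ satisfies

$$\|\gamma-\gamma^*\|_1\gtrsim T^{-d/2}\gtrsim n^{-d/(d+1)}(\log n)^{-8d}.$$

The function $\gamma/3$ has all the required properties. ∎

### 4.3. Proof of Theorem 3.4

We keep the notation of Section 4.1. First we show that

$$\|\gamma_w\|_\infty\lesssim n^{-1/2}\quad(d\ge2),\qquad\|\gamma_w\|_\infty\lesssim n^{-1}\quad(d\ge4).\tag{19}$$

Let $\sigma_\rho$ be the uniform law on a circle of radius $\rho\in[a/2,1]$ centred at the origin. The distance between two independent points of this circle has density $(2/\pi)(4\rho^2-z^2)^{-1/2}$ on $(0,2\rho)$. By (6),

$$Q(D_w*\sigma_\rho)=-\int\gamma_w\,p\,dx=-\int(\gamma*D_w)(p*D_w)\,dx,$$

where $p$ is the probability density on $\{|x|<2\rho\}$ proportional to $|x|^{1-d}(4\rho^2-|x|^2)^{-1/2}$. This density satisfies $\int|p(x-y)-p(x)|\,dx\lesssim|y|^{1/2}$, and $p*D_w=\int(p-p(\cdot-y))k_w(y)\,dy$. Hence

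$$|Q(D_w*\sigma_\rho)|\lesssim w^{1/2}\le1/n .$$

For $s\in R$, take $u=D_w$ and $v=D_w*\sigma_s$. Then $Q(u)=O(1)$ and $Q(u,v)=-\gamma_w(s)$. Applying (5) to $n^{-1/2}u\pm v$ gives the first bound in (19).

If $d\ge4$, use Lenz's configuration of two circles of radius $s/\sqrt2$ in orthogonal planes. Let $u$ and $v$ be their uniform laws convolved with $D_w$. Again $Q(u,v)=-\gamma_w(s)$, and (5) applied to $u\pm v$ gives the second bound. In every dimension $d\ge2$, it follows that $\|\gamma_w\|_\infty\lesssim n^{-(d-1)/(d+1)}$.

The function $\gamma-\gamma_w=\gamma*(2k_w-k_w*k_w)$ is continuous. By the Hahn–Banach theorem in $C(R)$, it remains to bound (7) below by $-Cn^{-(d-1)/(d+1)}$ for every admissible $\mu$. Relation (11) still holds. For $T\le T_0$, Lemma 4.4 with $m=1/n$ and $q\lesssim T^{-\beta}$ gives $\Lambda(\psi\chi_T^2)\ge-CT/n$.

For $T>T_0$ and $s\in R$, let $H_\pm(t)=1\pm T^\beta e^{ist}h(st)$, with $h$ as in (3). After a smooth cutoff to $I_T$, $T^\beta h(st)$ is a function of $t/T$ with bounded derivatives. So Lemma 4.3 applies to $H_\pm$ with $M\lesssim1$. Moreover,

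$$|H_\pm(t)|^2=1+T^{2\beta}|h(st)|^2\pm2T^\beta g_d(st),$$

and $|\Lambda((1+T^{2\beta}|h(s\,\cdot)|^2)\chi_T^2)|\lesssim1$ by the observation preceding (12). It follows that

$$|\Lambda(g_d(s\,\cdot)\chi_T^2)|\lesssim T^{-\beta}+1/n .$$

Integrating against $\mu$ and using (12), we get $\Lambda(\psi\chi_T^2)\ge-C(T^{-\beta}+1/n)$. The sum over $T$ is therefore at least $-C(T_0/n+T_0^{-\beta}+(\log n)/n)$. Since $T_0/n=T_0^{-\beta}=n^{-(d-1)/(d+1)}$, the proof is complete. ∎

### 4.4. Proof of Theorem 3.5

Fix $n$ and an integer $\ell$ with $n2^{-\ell}\le1$. For a large integer $M$, let $G=\mathbb Z\cap[aM,M]$ and $J=\lceil\log^2M\rceil$. Draw $x=(x_1,\dots,x_J)$ with independent coordinates, uniform on $G$. As $M\to\infty$, the following two properties hold with probability tending to one.

(a) No nonzero $k\in\mathbb Z^J$ with $|k|_1\le n\ell$ satisfies $k\cdot x=0$. Indeed, there are at most $(2J+1)^{n\ell}$ such vectors, and each event has probability at most $1/|G|$.

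(b) The averages of $y\mapsto(1-\cos(ty/M))/\min(1,t^2)$ over $x_1,\dots,x_J$ and over $G$ differ by $o(1)$, uniformly in $t>0$. Indeed, by periodicity we may assume $t\le2\pi M+1$. These functions are uniformly bounded and uniformly Lipschitz in $t$, so Hoeffding's inequality on a grid applies.

Fix such an $x$. Define $f$ on $\mathbb Z$ by $f(0)=2$, by $f(k\cdot x)=2^{-|k|_1}$ for $0<|k|_1\le\ell$, and by $f=0$ elsewhere. This is unambiguous by (a).

Given at most $n$ distinct integers, join two of them when $f$ is nonzero at their difference. Lift each connected component to $\mathbb Z^J$ along a spanning tree. By (a), two integers with distinct lifts $k,k'$ have $f$-value $2^{-|k-k'|_1}$ if $|k-k'|_1\le\ell$, and $0$ otherwise. The matrix of $f$ on the component is thus the sum of the identity, the positive semidefinite matrix $(2^{-|k-k'|_1})$, and an error with entries of modulus at most $2^{-\ell}$. Hence it is positive semidefinite.

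Extend $f$ to $\mathbb R$ by linear interpolation. For any $n$ real points $z_i$,

$$\sum_{i,i'}u_iu_{i'}f(z_i-z_{i'})=\int_0^1\sum_{j,l}f(j-l)V_jV_l\,dz,\qquad V_j=\sum_iu_i1_{[z+j,\,z+j+1)}(z_i).$$

This is nonnegative, because $V$ has at most $n$ nonzero entries. So $\gamma(s)=1-f(Ms)/2$ is continuous, belongs to $\mathcal V_n$, and takes values in $[0,1]$.

Now $\gamma=3/4$ at every point $x_j/M$, while $\gamma=1$ at all but $o(M)$ points of $G/M$. The two averages of $\gamma$ therefore differ by $1/4-o(1)$. If $\gamma^*\in\mathcal V$ and $\|\gamma^*\|_\infty\le2$, the two averages of $\gamma^*$ differ by $o(1)$, uniformly in $\gamma^*$. This follows from (2), (4) and (b), the quadratic term being the limit $t\to0$. Hence $\|\gamma-\gamma^*\|_\infty\ge1/8-o(1)$. If $\|\gamma^*\|_\infty>2$, the distance exceeds one. Taking $M$ large completes the proof. ∎

### 4.5. Proof of Corollary 3.7

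Let $\gamma'\in\mathcal V_n$. The chaining argument of Lemma 4.1, with steps of length $s\in R$, gives $\gamma'(1)\le(2+1/a)^2\gamma'(s)$. So $\gamma'(1)\lesssim\|\gamma'\|_2$. By Theorem 3.1, every element $\gamma'$ of the closure of $\mathcal V_n$ is then within $Cn^{-d/(d+1)}\|\gamma'\|_2$ of $\mathcal S$. Letting $n\to\infty$ also shows that $\gamma$ belongs to the closure of $\mathcal S$.

Put $\rho=\|\tilde\gamma-\Pi\tilde\gamma\|_2$ and $\rho_n=\|\tilde\gamma-\Pi_n\tilde\gamma\|_2$. Since $\|\Pi_n\tilde\gamma\|_2\le\|\tilde\gamma\|_2$, we have

$$\rho_n\le\rho\le\|\tilde\gamma-\gamma\|_2,\qquad\rho-\rho_n\le Cn^{-d/(d+1)}\|\tilde\gamma\|_2 .$$

As $\Pi\tilde\gamma$ lies in the closure of $\mathcal V_n$, the projection inequality for convex sets yields

$$\|\Pi_n\tilde\gamma-\Pi\tilde\gamma\|_2^2\le\rho^2-\rho_n^2\le2\rho(\rho-\rho_n),$$

which is the stated bound. The last assertion follows from $2/5+d/(d+1)>1$. ∎
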